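# From Additive to Relative Error: Learning Implication Theories without a Sampling Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Probably approximately correct attribute exploration may assign a wrong closure to $\epsilon 2^n$ subsets of $n$ attributes, which makes its guarantee vacuous on sparse data. We give a randomized algorithm that reduces this number to $\epsilon 2^r$, where $r$ is the size of the largest object intent, and to $\epsilon\binom rj$ among the sets of each size $j$. It uses only yes/no implication queries and runs in time polynomial in $n$, $1/\epsilon$, the size of the canonical basis, and the number of irreducible objects. Given a bound on the number of objects, it yields frequency-aware approximations without access to the data, in time that is also polynomial in this bound. We show that a dependence on the number of objects is necessary. The main tool is an equivalence test based on the Kruskal–Katona theorem. The test also gives output-polynomial algorithms that generate minimal transversals and maximal frequent sets up to a relative error in the number of sets they cover, and it learns uniform hypergraphs of arbitrary rank exactly in randomized polynomial time.

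*Keywords:* Attribute Exploration, Formal Concept Analysis, Frequent Sets, Hypergraph Transversals, PAC Learning, Relative Error

## 1. Introduction

The implications valid in a formal context are summarized by its canonical basis [1, 2]. No algorithm is known that computes this basis in total polynomial time, that is, in time polynomial in the sizes of the context and the basis. The problem is at least as hard as generating the minimal transversals of a hypergraph [3], for which Fredman and Khachiyan gave a quasi-polynomial algorithm [4]. The same obstacle affects attribute exploration, where the context is hidden and an expert answers questions about the validity of implications [5].

Approximation offers a way around it. Kautz, Kearns, and Selman compute, in total polynomial time, an implication set that misclassifies at most $\epsilon 2^n$ subsets of the $n$ attributes [6]. Borchmann, Hanika, and Obiedkov obtain the same bound on the number of wrong closures, using implication queries only [7]. Both run the Horn learning algorithm from [8] and replace its equivalence queries by uniform sampling, following Angluin [9]. Yarullin and Obiedkov reduce the number of samples in this simulation [10].

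They also point out a weakness of the guarantee. When few attribute combinations occur in the data, the hypothesis $\{\varnothing\to M\}$, which declares every attribute to follow from nothing, already meets it. As a remedy they propose *frequency-aware* approximation, in which a set is weighted by its support. When the context is available, this distribution can be sampled by the method of [11], and the approach is developed in [12]. In exploration, however, the distribution depends on objects that the learner has not seen. Even for an explicit context, it places no constraint on sets of support zero.

Our main result, Theorem 3, removes both limitations. From yes/no implication queries alone, we compute valid implications that, with high probability, give a wrong closure to at most $\epsilon 2^r$ of *all* attribute sets, where $r$ is the size of the largest object intent. The time is polynomial in $n$, $1/\epsilon$, the size of the canonical basis, and the number of irreducible objects. Uniform sampling would need about $2^{n-r}/\epsilon$ samples per test to give this bound. Frequency-aware approximation follows as a corollary, provided a bound on the number of objects is known.

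The algorithm looks for counterexamples by taking a subset of a known object intent, of random size, and adding one attribute. Most errors cannot be produced in this way. Nevertheless, we prove that if such samples rarely reveal an error, then there are few errors anywhere.

Several ingredients come from earlier work. Searching near known points of a monotone function was studied by Makino and Ibaraki [13], and greedy extension of newly found sets is standard in pattern mining [14]. Bollobás and Thomason used the Kruskal–Katona theorem to compare the layers of a monotone family [15]. Our implications are updated by the closure-query version [16] of the algorithm from [8]. Relative error has been studied for learning and testing DNF formulas [17, 18], with an oracle that supplies uniformly random satisfying assignments. What is new here, to our knowledge, is the test that dispenses with such an oracle, together with its consequences.

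Section 2 fixes the notation, and Section 3 states the problem. Section 4 presents the test. Section 5 applies it to attribute exploration and examines the limits of the result. Section 6 treats transversals, frequent implications, and hidden hypergraphs.

## 2. Preliminaries

### 2.1. Contexts, Implications, and Queries

Let $\mathbb K=(G,M,I)$ be a formal context with object set $G$, attribute set $M$, and incidence relation $I\subseteq G\times M$. Put $n=|M|\ge1$. The *intent* $g'$ of an object $g$ is its set of attributes. For $A\subseteq M$, we write $A'$ for the set of objects whose intents contain $A$. The *closure* $A''$ is the intersection of these intents, an empty intersection being $M$. The set $A$ is *closed* if $A=A''$, and its *support* is $|A'|$.

A set $X$ *refutes* an implication $A\to B$ if $A\subseteq X$ and $B\not\subseteq X$. The implication is *valid* if $B\subseteq A''$. A *model* of an implication set $\mathcal H$ is a set that refutes none of its members, and $\mathcal H(A)$ is the least model containing $A$. If $\mathcal H(A)=A''$ for all $A$, then $\mathcal H$ is a *basis*. The *canonical basis* is a basis of minimum size [2], and its premises are called *pseudo-intents*. We denote its size by $m$.

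Call $X$ *irreducible* if, for some $b\in M$, it is inclusion-maximal subject to $b\notin X''$. Such an $X$ lies in an object intent that omits $b$ and, by maximality, equals that intent. Hence the number $N$ of irreducible sets is at most $|G|$. They are the object intents of the reduced context, known in Horn logic as characteristic models.

Let $r$ be the largest size of an object intent other than $M$, and let $r_b$ be the largest size of an object intent that omits $b$. Either number is taken to be $0$ if there is no such intent.

The *restricted implication oracle* $\mathit{IsValid}$ says whether an implication is valid. The *full* oracle also returns a refuting object intent when it is not. A closure can be computed with $n$ restricted queries.

Throughout, $0<\epsilon,\delta<1$, and algorithms may make uniform random choices from finite sets.

### 2.2. Set Families and Shadows

For $\mathcal U\subseteq 2^M$, let $\mathcal U_j$ be the family of its $j$-element members. A *down-set* is a family closed under taking subsets. A family $\mathcal G$ *covers* a set $A$ if $A\subseteq C$ for some $C\in\mathcal G$. The *shadow* $\partial\mathcal A$ of a family of $j$-sets consists of the $(j-1)$-sets that it covers.

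We use the Kruskal–Katona theorem in the form due to Lovász [19, Problem 13.31]: if $\mathcal A$ is a family of $j$-sets and $|\mathcal A|=\binom xj$ for a real number $x\ge j\ge1$, then $|\partial\mathcal A|\ge\binom x{j-1}$.

**Lemma 1.** *For integers $1\le j\le\rho$ and any family $\mathcal A$ of $j$-sets,*
$$\frac{|\partial\mathcal A|}{\binom{\rho}{j-1}}\ \ge\ \min\left\{1,\ \frac{|\mathcal A|}{\binom\rho j}\right\}.$$

*Proof.* Assume that $\mathcal A\ne\varnothing$ and write $|\mathcal A|=\binom xj$ with $x\ge j$. If $x\ge\rho$, then $|\partial\mathcal A|\ge\binom\rho{j-1}$. Otherwise,
$$|\partial\mathcal A|\ge\binom x{j-1}=\frac{j\,|\mathcal A|}{x-j+1}\ge\frac{j\,|\mathcal A|}{\rho-j+1}=|\mathcal A|\,\frac{\binom\rho{j-1}}{\binom\rho j}.\qquad\square$$

The size of the ground set does not occur in this inequality. This is what will allow us to replace $n$ by $r$.

## 3. Approximating Implication Theories

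### 3.1. Relative Horn Approximation

Let
$$\operatorname{Err}\mathcal H=\{A\subseteq M\mid\mathcal H(A)\ne A''\}.$$
An implication set $\mathcal H$ is an *$\epsilon$-strong Horn approximation* if $|\operatorname{Err}\mathcal H|\le\epsilon2^n$ [7]. For finite nonempty $G$, we call it a *frequency-aware $\epsilon$-approximation* if
$$\sum_{A\in\operatorname{Err}\mathcal H}|A'|\ \le\ \epsilon\sum_{A\subseteq M}|A'|.$$
This is the stronger of the two frequency-aware notions proposed in [10].

We call $\mathcal H$ a *relative $\epsilon$-approximation* if
$$|(\operatorname{Err}\mathcal H)_j|\le\epsilon\binom rj\qquad\text{for every }j\ge0.\tag{1}$$
In particular, $|\operatorname{Err}\mathcal H|\le\epsilon2^r$. Since $\epsilon<1$, condition (1) allows no error at all on sets with $r$ or more attributes.

To compare these notions, consider $\{\varnothing\to M\}$. It errs exactly on the subsets of object intents other than $M$. For a million objects, each having 50 out of 1000 attributes, it is therefore a $2^{-930}$-strong Horn approximation. It is not a relative $\epsilon$-approximation for any $\epsilon<1$.

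### 3.2. Problem Statement

We consider the following task.

> The input consists of $M$, $\epsilon$, $\delta$, and a restricted implication oracle for $\mathbb K$. The output must be a set of valid implications that satisfies (1) with probability at least $1-\delta$. The time must be polynomial in $n$, $m$, $N$, $1/\epsilon$, and $\log(1/\delta)$.

The learner is not told $m$, $N$, or $r$, and it receives no random examples. An explicit context is a special case, since the oracle can then be simulated in polynomial time.

## 4. Equivalence Testing without a Sampling Oracle

Let $\mathcal G$ be a nonempty family of proper subsets of $M$, to be thought of as the object intents found so far. We generate a random set $\mathit{Sample}(\mathcal G)$ by four uniform choices:

1. Choose $C\in\mathcal G$.
2. Choose $k\in\{0,\dots,|C|\}$.
3. Choose a $k$-element set $X\subseteq C$.
4. Choose $v\in M$ and return $X\cup\{v\}$.

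We say that a family $\mathcal U$ *rests on* a family $\mathcal C$ if, for every $A\in\mathcal U$ and every $v\in A$, the set $A\setminus\{v\}$ belongs to $\mathcal U$ or is covered by $\mathcal C$. All the families of counterexamples to which we apply the test have this property.

### 4.1. How Many Samples Are Enough?

**Theorem 1.** *Let $\mathcal C\subseteq\mathcal G$ be a possibly empty family whose members have at most $\rho$ elements, where $0\le\rho<n$. Suppose that $\mathcal U$ rests on $\mathcal C$, that $\varnothing\notin\mathcal U$, and that*
$$\Pr(\mathit{Sample}(\mathcal G)\in\mathcal U)\le\frac{\epsilon}{|\mathcal G|\,n^3}.\tag{2}$$
*Then $|\mathcal U_j|\le\epsilon\binom\rho j$ for every $j\ge0$.*

*Proof.* Call $A\in\mathcal U$ an *entry* if $A\setminus\{v\}\subseteq C$ for some $v\in A$ and $C\in\mathcal C$. Let $\mathcal E$ be the family of entries. An entry has size between $1$ and $\rho+1$. Since $\mathcal U$ rests on $\mathcal C$,
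$$\partial(\mathcal U_j\setminus\mathcal E_j)\subseteq\mathcal U_{j-1}\qquad(j\ge1).\tag{3}$$

We first count the entries. Let $A\in\mathcal E_j$, with $v$ and $C$ as in the definition. The sampler returns $A$ with probability at least
$$\frac1{|\mathcal G|}\cdot\frac1{|C|+1}\cdot\binom{|C|}{j-1}^{-1}\cdot\frac1n\ \ge\ \frac1{|\mathcal G|\,n^2\binom\rho{j-1}}.$$
For $j=\rho+1$, this exceeds the right-hand side of (2), so $\mathcal E_{\rho+1}=\varnothing$. For $1\le j\le\rho$, we have $\binom\rho{j-1}\le n\binom\rho j$. Summing over all entries and using (2), we obtain
$$\sum_{j=1}^{\rho}\beta_j\le\epsilon,\qquad\text{where }\beta_j=\frac{|\mathcal E_j|}{\binom\rho j}.\tag{4}$$

Now put $\alpha_j=|\mathcal U_j|/\binom\rho j$ for $0\le j\le\rho$. We prove by induction that
$$\alpha_j\le\beta_1+\dots+\beta_j.$$
We have $\alpha_0=0$. If the claim holds for $j-1$, then $\alpha_{j-1}\le\epsilon<1$ by (4). Lemma 1 and (3) give
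$$\min\left\{1,\ \frac{|\mathcal U_j\setminus\mathcal E_j|}{\binom\rho j}\right\}\le\alpha_{j-1}<1.$$
The minimum is thus attained by its second argument, and $\alpha_j\le\alpha_{j-1}+\beta_j$. This completes the induction and proves the theorem for $j\le\rho$.

In particular, $|\mathcal U_\rho|\le\epsilon<1$, so $\mathcal U_\rho$ is empty. There are no entries of size greater than $\rho$. Hence (3) shows, again by induction, that $\mathcal U_j$ is empty for all $j>\rho$. $\square$

Algorithm 1 turns the theorem into a test. Its $i$th call is allowed the failure probability $\delta/(i(i+1))$, which is the schedule used in [10]. Accordingly, let
$$q_i=\left\lceil\frac{|\mathcal G|\,n^3}{\epsilon}\,\ln\frac{i(i+1)}{\delta}\right\rceil.$$
The test also accepts an empty $\mathcal G$, in which case $q_i=0$.

**Algorithm 1** Search for a counterexample

**Require:** A family $\mathcal G$ of proper subsets of $M$, a membership test for $\mathcal U$, and $\epsilon,\delta,i$

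```
function Search(𝒢, 𝒰, ε, δ, i)
    if ∅ ∈ 𝒰 then return ∅
    for q_i times do
        A ← Sample(𝒢)
        if A ∈ 𝒰 then return A
    return None
```

**Proposition 1.** *Suppose that Search is called with $i=1,2,\dots$, where $\mathcal G$ and $\mathcal U$ may depend on earlier outcomes. With probability at least $1-\delta$, every call that returns None has the following property. If $\mathcal V\subseteq\mathcal U$ rests on a family $\mathcal C\subseteq\mathcal G$ whose members have at most $\rho$ elements, $0\le\rho<n$, then $|\mathcal V_j|\le\epsilon\binom\rho j$ for all $j$.*

*Proof.* Condition on the history before the $i$th call. If $\mathcal G\neq\varnothing$ and (2) fails, the call returns None with probability at most
$$\exp\left(-\frac{\epsilon\,q_i}{|\mathcal G|\,n^3}\right)\le\frac\delta{i(i+1)}.$$
These probabilities sum to at most $\delta$. Assume that none of these events occurs, and consider a call returning None. Then $\varnothing\notin\mathcal V$. If $\mathcal G\ne\varnothing$, then (2) holds for $\mathcal U$ and hence for $\mathcal V$, and Theorem 1 applies. If $\mathcal G=\varnothing$, then $\mathcal V$ is a down-set that does not contain $\varnothing$, so it is empty. $\square$

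### 4.2. What Can Membership Queries Achieve?

The simplest use of the test is to learn a down-set.

**Theorem 2.** *Let $\mathcal D\subseteq2^M$ be a nonempty down-set given by a membership oracle, and let $\rho$ be the largest size of its members. There is a randomized algorithm that outputs a family $\mathcal G$ of maximal members of $\mathcal D$ such that, with probability at least $1-\delta$, for every $j$, at most $\epsilon\binom\rho j\le\epsilon|\mathcal D_j|$ members of $\mathcal D_j$ are not covered by $\mathcal G$. It makes*
$$O\left(\frac{|\mathcal G|^2n^3}{\epsilon}\log\frac{2|\mathcal G|}\delta\right)$$
*queries and runs in time polynomial in this bound.*

*Proof.* If $M\in\mathcal D$, output $\{M\}$. Otherwise, start with $\mathcal G=\varnothing$, and let $\mathcal U$ consist of the members of $\mathcal D$ not covered by $\mathcal G$. Membership in $\mathcal U$ takes one query, and $\mathcal U$ rests on $\mathcal G$ because $\mathcal D$ is a down-set.

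Whenever Search returns a set, extend it greedily to a maximal member of $\mathcal D$, using at most $n$ queries, and add the result to $\mathcal G$. The result is new, since the returned set was not covered. Stop when Search returns None. There are $|\mathcal G|+1$ calls in total, and Proposition 1 gives the error bound. Finally, $\binom\rho j\le|\mathcal D_j|$ because all subsets of a largest member belong to $\mathcal D$. $\square$

**Corollary 1.** *Let $\Delta\ge0$ be an integer and $\epsilon<n^{-\Delta}$. With probability at least $1-\delta$, the family $\mathcal G$ in Theorem 2 contains every maximal member of $\mathcal D$ with at least $\rho-\Delta$ elements.*

*Proof.* For $\rho-\Delta\le j\le\rho$, we have $\epsilon\binom\rho j\le\epsilon n^\Delta<1$, so all of $\mathcal D_j$ is covered. A maximal member can be covered only by itself. $\square$

## 5. Attribute Exploration with Relative Error

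### 5.1. The Algorithm

We maintain a family $\mathcal G$ of irreducible sets and a list $P_1,\dots,P_t$ of non-closed sets, stored with their closures. They define
$$\mathcal H=\{P_k\to P_k''\mid1\le k\le t\},\qquad\mathcal G(A)=\bigcap\{C\in\mathcal G\mid A\subseteq C\}.$$
The implications in $\mathcal H$ are valid and the members of $\mathcal G$ are closed. Therefore,
$$\mathcal H(A)\subseteq A''\subseteq\mathcal G(A)\qquad\text{for all }A\subseteq M.\tag{5}$$
Call $A$ *undecided* if $\mathcal H(A)\ne\mathcal G(A)$. This can be checked in polynomial time without the oracle.

The list is updated by the following procedure from [8, 16].

> $\mathit{Refine}(C)$, where $C$ is a non-closed model of $\mathcal H$: find the first $k$ such that $P_k\not\subseteq C$ and $P_k\cap C$ is not closed, and replace $P_k$ by $P_k\cap C$. If there is no such $k$, append $C$ to the list.

Its analysis is known. We include it in the form that we need.

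**Lemma 2.** *After any sequence of calls to Refine starting from the empty list, no valid implication is refuted by the sets at two different positions. The length $t$ of the list is at most $m$, and the number of calls is at most $nt$.*

*Proof.* We show that the calls preserve the property
$$(P_k\cap P_l)''\subseteq P_l\qquad\text{for all }k<l.\tag{6}$$
If $\mathit{Refine}(C)$ passes over position $k$, then either $P_k\subseteq C$, and so $P_k''\subseteq C$, or $P_k\cap C$ is closed. In both cases, $(P_k\cap C)''\subseteq C$. Hence appending $C$ preserves (6). If $P_l$ is replaced by $P_l\cap C$, then, for $k<l$,
$$(P_k\cap P_l\cap C)''\subseteq(P_k\cap P_l)''\cap(P_k\cap C)''\subseteq P_l\cap C.$$
For pairs in which the modified set comes first, the left-hand side of (6) can only shrink.

If $U\to V$ is valid and $U\subseteq P_k\cap P_l$ with $k<l$, then $V\subseteq P_l$ by (6). This proves the first claim. Each $P_k$ is non-closed and so refutes an implication of the canonical basis, which gives $t\le m$. Finally, a position is created with at most $n-1$ attributes and loses at least one whenever it is modified. $\square$

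**Algorithm 2** Exploration with relative error

**Require:** $M$, a restricted implication oracle $\mathit{IsValid}$, and $\epsilon,\delta$

```
function Explore(M, IsValid, ε, δ)
    start with the empty list; 𝒢 ← ∅; i ← 1
    while Search(𝒢, undecided sets, ε, δ, i) returns a set A do
        choose b ∈ 𝒢(A) \ ℋ(A)
        if IsValid(A → {b}) then
            Refine(ℋ(A))
        else
            for a ∈ M \ A do
                if not IsValid(A ∪ {a} → {b}) then A ← A ∪ {a}
            add A to 𝒢
        i ← i + 1
    return ℋ and 𝒢
```

**Theorem 3.** *Algorithm 2 makes $O(m^2n^2+Nn)$ restricted implication queries and runs in time polynomial in $n$, $m$, $N$, $1/\epsilon$, and $\log(1/\delta)$. It returns at most $m$ valid implications and at most $N$ object intents. With probability at least $1-\delta$, the following hold for all $j\ge0$ and $b\in M$:*

1. *At most $\epsilon\binom rj$ sets $A$ of size $j$ satisfy $\mathcal H(A)\ne\mathcal G(A)$. In particular, $\mathcal H$ is a relative $\epsilon$-approximation of $\mathbb K$.*
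2. *At most $\epsilon\binom{r_b}j$ sets $A$ of size $j$ satisfy $b\in\mathcal G(A)\setminus\mathcal H(A)$.*

*Proof.* Consider an iteration. If $A\to\{b\}$ is valid, then $C=\mathcal H(A)$ is a model of $\mathcal H$ with $b\in C''\setminus C$, so Refine is applicable. By Lemma 2, this happens at most $mn$ times. Each such call computes at most $m+1$ closures.

Otherwise, the **for** loop extends $A$ to a maximal set whose closure omits $b$. This set is irreducible. It is also new, since every earlier member of $\mathcal G$ containing $A$ contains $b$. This case occurs at most $N$ times and costs at most $n+1$ queries each time.

Search makes no queries and is called at most $mn+N+1$ times. The bounds on queries, time, and output size follow.

For the error bounds, we apply Proposition 1 to the last call. Let $\mathcal U$ be the family of undecided sets. Suppose that $A\in\mathcal U$, $v\in A$, and $B=A\setminus\{v\}\notin\mathcal U$. Then
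$$\mathcal G(B)=\mathcal H(B)\subseteq\mathcal H(A)\subsetneq\mathcal G(A)\subseteq M.$$
Thus $\mathcal G(B)\ne M$, so $B$ is covered by $\mathcal G$. Hence $\mathcal U$ rests on $\mathcal G$, whose members have at most $r$ elements. This proves the first bound, and $\operatorname{Err}\mathcal H\subseteq\mathcal U$ by (5).

For the second, let $\mathcal V=\{A\mid b\in\mathcal G(A)\setminus\mathcal H(A)\}\subseteq\mathcal U$. If $A\in\mathcal V$ and $B=A\setminus\{v\}$, then $b\notin\mathcal H(B)$. So either $B\in\mathcal V$ or $b\notin\mathcal G(B)$. In the latter case, $B$ lies in a member of $\mathcal G$ that omits $b$. Hence $\mathcal V$ rests on $\{C\in\mathcal G\mid b\notin C\}$, whose members have at most $r_b$ elements. $\square$

The second bound has a direct reading. For every conclusion $b$ and premise size $j$, the number of valid implications $A\to\{b\}$ that do not follow from $\mathcal H$ is at most $\epsilon$ times the number of invalid ones. Note also that the bound on the number of queries is independent of $\epsilon$ and $\delta$.

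The oracle can be simulated from an implication set as well as from a context. Theorem 3 therefore approximates both directions of the translation between Horn formulas and characteristic models studied in [3], for formulas given as implication sets.

### 5.2. Frequency-Aware Approximation

**Corollary 2.** *Let $G$ be nonempty and let $\Gamma\ge|G|$ be a known integer. With probability at least $1-\delta$, Algorithm 2 run with accuracy $\epsilon/\Gamma$ returns a frequency-aware $\epsilon$-approximation. Moreover, for all functions $\varphi\colon\{0,\dots,n\}\to[0,\infty)$ simultaneously,*
$$\sum_{A\in\operatorname{Err}\mathcal H}\varphi(|A|)\,|A'|\ \le\ \epsilon\sum_{A\subseteq M}\varphi(|A|)\,|A'|.$$
*The time is polynomial in $n$, $m$, $\Gamma$, $1/\epsilon$, and $\log(1/\delta)$.*

*Proof.* By Theorem 3, the erroneous $j$-sets have total support at most $\Gamma\cdot(\epsilon/\Gamma)\binom rj$. Some object has at least $r$ attributes, so the total support of all $j$-sets is at least $\binom rj$. Multiply by $\varphi(j)$ and sum over $j$. $\square$

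The learner thus achieves small error under a distribution that it never samples. Its queries cannot even determine this distribution, since duplicating an object changes no answer.

### 5.3. Is There Room for Improvement?

The bounds for uniform approximation in [7, 10] do not involve the number of objects. For the guarantees considered here, such a dependence is unavoidable.

**Proposition 2.** *For every $k\ge1$, there is a family of contexts with $n=O(k\log 2k)$, $m\le2n$, and $|G|\le2^{k+2}$ on which computing a frequency-aware $\frac1{15}$-approximation with probability at least $2/3$ takes at least $2^k/3$ queries in the worst case, even with the full oracle. The same holds for relative $\frac1{15}$-approximation.*

*Proof.* Let $t=\lceil\log_2 2k\rceil$. The attribute set consists of $b$ and disjoint blocks $B_i^0,B_i^1$ of size $t$, for $1\le i\le k$. For $y\in\{0,1\}^k$, put $R_y=\bigcup_iB_i^{y_i}$.

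For $z\in\{0,1\}^k$, the context $\mathbb K_z^0$ has one object with intent $R_y$ and one with intent $R_y\cup\{b\}$ for every $y$. It also has $2^{k+1}$ further objects with intent $R_z\cup\{b\}$. The context $\mathbb K_z^1$ is obtained by deleting the object with intent $R_z$.

The closed sets of $\mathbb K_z^0$ are $M$ and the unions of blocks with at most one block for each $i$, with or without $b$. A basis is given by the implications $\{a\}\to B$, for each block $B$ and $a\in B$, together with $B_i^0\cup B_i^1\to M$. In $\mathbb K_z^1$, only $R_z$ ceases to be closed, and it suffices to add $R_z\to\{b\}$. Thus $m\le2n$.

Put $W=2^{kt}$. At least $(1-k2^{-t})W\ge W/2$ subsets of $R_z$ meet all its blocks. Their closure is $R_z$ in $\mathbb K^0_z$ and $R_z\cup\{b\}$ in $\mathbb K_z^1$. So any implication set errs on at least $W/4$ of them in one of the two contexts. Each of these sets has support at least $2^{k+1}$, while
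$$\sum_{A\subseteq M}|A'|=\sum_{g\in G}2^{|g'|}\le7\cdot2^kW.$$
The frequency-aware error is therefore at least $1/14$. Also, $W/4=2^r/8$. Hence, under either notion, no output is acceptable for both contexts.

Let the oracle return the first refuting intent in a fixed ordering of $2^M$. Its answers for $\mathbb K_z^0$ do not depend on $z$. For fixed random choices of the learner, the run on $\mathbb K_z^1$ coincides with this common run unless the common run receives the answer $R_z$. For each $z$, both runs succeed with probability at least $1/3$, and then their outputs differ. So the common run receives each $R_z$ with probability at least $1/3$, and its expected number of queries is at least $2^k/3$. $\square$

In total polynomial time, Theorem 3 brings the number of errors down to $2^r$ divided by any fixed polynomial. A substantially smaller bound would solve the exact problem.

**Proposition 3.** *Let $c>0$ be a constant. Suppose that a randomized algorithm, given an explicit context, computes valid implications with at most $2^{r-r^c}$ errors in total polynomial time. Then an exact basis can be computed in total polynomial time with the same success probability.*

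*Proof.* If no object has an intent other than $M$, output $\{\varnothing\to M\}$. Otherwise, add a set $Z$ of $t=\lceil(n+1)^{1/c}\rceil$ attributes possessed by all objects. The parameter $r$ becomes $r+t$, and the new context has a basis of size at most $m+1$. On success, the assumed algorithm returns $\widetilde{\mathcal H}$ with at most $2^{r+t-(r+t)^c}<2^t$ errors.

Delete $Z$ from its premises and conclusions. The resulting set $\mathcal H$ is valid in $\mathbb K$ and satisfies $\widetilde{\mathcal H}(A\cup Z)=\mathcal H(A)\cup Z$ for $A\subseteq M$. If $\mathcal H(A)\subsetneq A''$, then, for every $Y\subseteq Z$,
$$\widetilde{\mathcal H}(A\cup Y)\subseteq\mathcal H(A)\cup Z\subsetneq A''\cup Z.$$
The last set is the closure of $A\cup Y$ in the new context, so there would be at least $2^t$ errors. Hence $\mathcal H$ is a basis. $\square$

## 6. Applications

### 6.1. Minimal Transversals

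Let $\mathcal F$ be a nonempty family of nonempty subsets of $M$, called edges. A *transversal* is a set that meets every edge. Let $t_j$ be the number of transversals of size $j$. A family $\mathcal T$ of minimal transversals *misses* a transversal $A$ if no member of $\mathcal T$ is contained in $A$. Exact dualization asks for a family that misses nothing. The next theorem makes the error small relative to both the transversals and the non-transversals of every size.

**Theorem 4.** *There is a randomized algorithm that, given $\mathcal F$, outputs a family $\mathcal T$ of minimal transversals in time polynomial in $n$, $|\mathcal F|$, $|\mathcal T|$, $1/\epsilon$, and $\log(1/\delta)$. With probability at least $1-\delta$, the family contains all transversals of minimum size and, for every $j$, misses at most*
$$\epsilon\cdot\min\left\{t_j,\ \binom nj-t_j\right\}$$
*transversals of size $j$.*

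*Proof.* Apply Theorem 2, with confidence parameter $\delta/2$, to the down-set of complements of transversals. Complementing its output gives a family $\mathcal T$ that misses at most $\epsilon t_j$ transversals of each size $j$. By Corollary 1 with $\Delta=0$, it contains all those of minimum size.

Next, fix $\mathcal G=\{M\setminus E\mid E\in\mathcal F\}$ and let $\mathcal U$ be the family of missed transversals. A subset of a missed transversal is either a missed transversal or disjoint from an edge. Thus $\mathcal U$ rests on $\mathcal G$. Call Search repeatedly with confidence parameter $\delta/2$. Reduce each returned set to a minimal transversal, which is necessarily new, and add it to $\mathcal T$.

When Search returns None, Proposition 1 gives $|\mathcal U_j|\le\epsilon\binom\rho j$, where $\rho$ is the largest size of a member of $\mathcal G$. No subset of that member is a transversal, so $\binom\rho j\le\binom nj-t_j$. Enlarging $\mathcal T$ has preserved the first bound. $\square$

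In particular, a minimum hitting set can be found, with high probability, in time polynomial in the input size and the number of minimal hitting sets. If all minimal transversals have the same size, the algorithm dualizes $\mathcal F$ exactly.

### 6.2. Frequent Sets and Frequent Implications

One motivation for frequency-aware approximation in [10] is to compute exact association rules. We can do this for a prescribed support threshold. Let $\mathbb K$ be an explicit finite context and $1\le\sigma\le|G|$. Call $A$ *frequent* if $|A'|\ge\sigma$. Let $N_\sigma$ be the number of maximal frequent sets and $m_\sigma$ the number of frequent pseudo-intents.

Deciding whether a list of maximal frequent sets can be extended is NP-hard [20], so these sets cannot be listed in total polynomial time unless $\mathrm P=\mathrm{NP}$. Allowing a relative error removes this obstacle.

**Theorem 5.** *In time polynomial in $n$, $|G|$, $N_\sigma$, $1/\epsilon$, and $\log(1/\delta)$, a randomized algorithm computes a family $\mathcal G$ of maximal frequent sets. In time polynomial in these parameters and $m_\sigma$, it also computes a set $\mathcal H$ of at most $m_\sigma$ valid implications with frequent premises. With probability at least $1-\delta$, for every $j$, all but an $\epsilon$-fraction of the frequent $j$-sets $A$ are covered by $\mathcal G$ and satisfy $\mathcal H(A)=A''$.*

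*Proof.* Let $\rho$ be the largest size of a frequent set. Theorem 2, with parameters $\epsilon/2$ and $\delta/2$, gives a nonempty family $\mathcal G$ that leaves at most $\frac\epsilon2\binom\rho j$ frequent $j$-sets uncovered.

To construct $\mathcal H$, start with the empty list. In round $i$, draw
$$\left\lceil\frac{2(n+1)|\mathcal G|}\epsilon\ln\frac{2i(i+1)}\delta\right\rceil$$
sets by the first three steps of $\mathit{Sample}(\mathcal G)$. If one of them, $X$, has $\mathcal H(X)\ne X''$, call $\mathit{Refine}(\mathcal H(X))$ and begin the next round. Otherwise, stop.

Since $X\subseteq\mathcal H(X)\subsetneq X''$, the argument of Refine is non-closed and has the same support as $X$. All sets in the list are therefore frequent. Each refutes an implication of the canonical basis, whose premise must be frequent too. By Lemma 2, the list has length at most $m_\sigma$, and there are at most $nm_\sigma+1$ rounds.

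A covered $j$-set is drawn with probability at least $1/\big((n+1)|\mathcal G|\binom\rho j\big)$. If, for some $j$, more than $\frac\epsilon2\binom\rho j$ covered $j$-sets have a wrong closure, round $i$ stops with probability at most $\delta/(2i(i+1))$. Thus, with overall probability at least $1-\delta$, for every $j$, at most $\epsilon\binom\rho j$ frequent $j$-sets are uncovered or have a wrong closure. There are at least $\binom\rho j$ frequent $j$-sets. $\square$

### 6.3. Hidden Hypergraphs

An *edge-detecting query* asks whether a set of vertices contains an edge of an unknown hypergraph. Angluin and Chen learn a $k$-uniform hypergraph with $s$ edges using $O(2^{4k}s\cdot\operatorname{poly}(k,\log n))$ such queries [21]. For unbounded $k$, polynomial bounds were obtained under a bounded-degree assumption [22]. The following bound has a larger dependence on $s$ and $n$ than that of [21], but it is polynomial for every rank and degree.

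**Corollary 3.** *Let a hypergraph on $n$ vertices have $s\ge1$ edges, none containing another, whose sizes differ by at most a known integer $\Delta$. With probability at least $1-\delta$, it can be learned exactly with $O(s^2n^{\Delta+3}\log(2s/\delta))$ edge-detecting queries, in time polynomial in this bound. In particular, uniform hypergraphs are exactly learnable in randomized polynomial time.*

*Proof.* The sets whose complements contain an edge form a down-set. Its maximal members are the complements of the edges. Apply Corollary 1 with $\epsilon=1/(2n^\Delta)$. $\square$

## 7. Summary and Outlook

Counterexamples to a valid implication set can be sought among one-attribute extensions of subsets of known object intents. By the Kruskal–Katona theorem, failure to find one there bounds their number in the whole power set. This replaces the error bound $\epsilon2^n$ by $\epsilon2^r$ in total polynomial time and, given a bound on the number of objects, makes frequency-aware approximation available in attribute exploration.

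The results do not give a total-polynomial algorithm for the exact canonical basis. They also measure the error against $2^r$, which may be much larger than the number of closed sets. It would be useful to know for which classes of contexts the error can be made small relative to that number.

Finally, we have not optimized the polynomial bounds or evaluated the algorithm experimentally. Since the test makes no queries, it could also be added to existing exploration procedures as a stopping rule. Its analysis uses only that the confirmed implications are valid and that the stored examples are object intents.

## References

[1] B. Ganter, R. Wille, Formal Concept Analysis: Mathematical Foundations, Springer, 1999.

[2] J.-L. Guigues, V. Duquenne, Familles minimales d'implications informatives résultant d'un tableau de données binaires, Mathématiques et Sciences Humaines 95 (1986) 5–18.

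[3] R. Khardon, Translating between Horn representations and their characteristic models, Journal of Artificial Intelligence Research 3 (1995) 349–372.

[4] M. L. Fredman, L. Khachiyan, On the complexity of dualization of monotone disjunctive normal forms, Journal of Algorithms 21 (1996) 618–628.

[5] H. Kautz, M. Kearns, B. Selman, Horn approximations of empirical data, Artificial Intelligence 74 (1995) 129–145, and B. Ganter, S. Obiedkov, Conceptual Exploration, Springer, 2016. (The latter is the reference for attribute exploration.)

[6] H. Kautz, M. Kearns, B. Selman, Horn approximations of empirical data, Artificial Intelligence 74 (1995) 129–145, Theorem 15.

[7] D. Borchmann, T. Hanika, S. Obiedkov, Probably approximately correct learning of Horn envelopes from queries, Discrete Applied Mathematics 273 (2020) 30–42.

[8] D. Angluin, M. Frazier, L. Pitt, Learning conjunctions of Horn clauses, Machine Learning 9 (1992) 147–164.

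[9] D. Angluin, Queries and concept learning, Machine Learning 2 (1988) 319–342.

[10] R. Yarullin, S. Obiedkov, From equivalence queries to PAC learning: The case of implication theories, International Journal of Approximate Reasoning 127 (2020) 1–16.

[11] M. Boley, C. Lucchese, D. Paurat, T. Gärtner, Direct local pattern sampling by efficient two-step random procedures, in: Proceedings of KDD, 2011, pp. 582–590.

[12] S. Bansal, S. Kailasam, S. Obiedkov, Approximate computation of exact association rules, in: Proceedings of ICFCA, 2021.

[13] K. Makino, T. Ibaraki, The maximum latency and identification of positive Boolean functions, SIAM Journal on Computing 26 (1997) 1363–1383.

[14] D. Gunopulos, R. Khardon, H. Mannila, S. Saluja, H. Toivonen, R. S. Sharma, Discovering all most specific sentences, ACM Transactions on Database Systems 28 (2003) 140–174.

[15] B. Bollobás, A. Thomason, Threshold functions, Combinatorica 7 (1987) 35–38.

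[16] M. Arias, J. L. Balcázar, C. Tîrnăucă, Learning definite Horn formulas from closure queries, Theoretical Computer Science 658 (2017) 346–356.

[17] A. De, I. Diakonikolas, R. A. Servedio, Learning from satisfying assignments, in: Proceedings of SODA, 2015.

[18] X. Chen, W. Pires, T. Pitassi, R. A. Servedio, DNF formulas are efficiently testable with relative error, arXiv:2601.16076, 2026.

[19] L. Lovász, Combinatorial Problems and Exercises, North-Holland, 1979.

[20] E. Boros, V. Gurvich, L. Khachiyan, K. Makino, On maximal frequent and minimal infrequent sets in binary matrices, Annals of Mathematics and Artificial Intelligence 39 (2003) 211–221.

[21] D. Angluin, J. Chen, Learning a hidden hypergraph, Journal of Machine Learning Research 7 (2006) 2215–2236.

[22] E. Balkanski, O. Hanguir, S. Wang, Learning low degree hypergraphs, in: Proceedings of COLT, 2022.
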